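\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\KK{\mathbb{K}}
\def\LL{\mathcal{L}}
\def\pp{\mathbf{p}}
\def\dd{\,{\rm d}}
\def\1{\mathbf{1}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On Asymptotic Expansions of Estimators\\ for Cusp-type Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal with a {\it cusp} at an unknown point is observed in small white
Gaussian noise. The normalized errors of the maximum likelihood and Bayesian
estimators of this point are known to converge in distribution to functionals
of fractional Brownian motion. With no further smoothness assumption on the
signal, we prove convergence in total variation, find its exact rate, and
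expand the distributions and all moments. The corrections are governed by the
finite part of the divergent Fisher information. We also find the second term
of the minimax risk and show that Bayesian estimators attain it. When the
regular part of the signal and the prior are smooth, we obtain expansions of
all orders.
\end{abstract}
\noindent MSC 2020 Classification: 62F12, 62E20, 62C20, 60G22.

\noindent {\sl Key words: cusp-type singularity, small noise, asymptotic
expansion, total variation, second-order efficiency.}

\section{Introduction}

Let the observed process $X^T=(X_t,\,0\le t\le T)$ satisfy
\begin{equation}\label{model}
{\rm d}X_t=S(\vartheta,t)\dd t+\varepsilon\dd W_t,\qquad X_0=0,
\end{equation}
with a known signal $S$ and a Wiener process $W$. The parameter
$\vartheta\in\Theta=(\alpha,\beta)$ is estimated by the maximum likelihood
estimator (MLE) $\hat\vartheta_\varepsilon$ or by a Bayesian estimator (BE)
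$\tilde\vartheta_\varepsilon$, and $\varepsilon\to0$.

For signals smooth in $\vartheta$, both estimators are asymptotically normal
with rate $\varepsilon$ \cite{IH1}. In regular models the theory goes well
beyond the limit law. Burnashev \cite{B77} gave asymptotic expansions of the
estimators, and Levit \cite{L80} found the second term of the minimax risk for
a bounded normal mean. For a signal with a jump the rate is $\varepsilon^2$,
and the two estimators have different, non-Gaussian limits \cite{IH2}.

Between these cases lies the cusp $S(\vartheta,t)\approx a|t-\vartheta|^\kappa$,
$0<\kappa<\frac12$. It was studied for densities in \cite{PR68,IH81}, for
Poisson processes in \cite{D03} and for diffusions in \cite{DK03}. For the model
\eqref{model}, Chernoyarov, Dachian and Kutoyants \cite[Theorem 1]{CDK} proved
that
\begin{equation}\label{old}
\hat u_\varepsilon=\frac{\hat\vartheta_\varepsilon-\vartheta}{\varphi}
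\Longrightarrow\hat\xi_0,\qquad
\tilde u_\varepsilon=\frac{\tilde\vartheta_\varepsilon-\vartheta}{\varphi}
\Longrightarrow\tilde\xi_0,\qquad \varphi\asymp\varepsilon^{\frac2{2\kappa+1}},
\end{equation}
that the moments converge, and that the BE are asymptotically efficient. The
limits are functionals of a fractional Brownian motion (fBm). Kordzakhia,
Kutoyants, Novikov and Hin \cite{KKNH} extended this to asymmetric cusps and to
$|\kappa|<\frac12$; see also the survey \cite{DKKN}. These results are of first
order, and we know of no published bound for the error in \eqref{old}. For other
non-regular estimators, rates of approximation by the limit law are given in
\cite{BM03} (discontinuous densities) and \cite{HK22} (isotonic regression).

We strengthen \cite[Theorem 1]{CDK} in three ways. First, for the same signals
and for both estimators, the law of the normalized error satisfies
\[
\LL_\vartheta(u_\varepsilon)=\LL(\xi_0)+\delta J(\vartheta)\mu_1+o(\delta),
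\qquad \delta\asymp\varepsilon^{\frac{2(1-2\kappa)}{1+2\kappa}},
\]
in total variation with any polynomial weight. Here $J(\vartheta)$ is the
Hadamard finite part of the Fisher information, and the signed measure $\mu_1$
depends only on $\kappa$ and on the type of estimator. We prove that
$\mu_1\ne0$, so the rate $\delta$ is exact whenever $J(\vartheta)\neq0$.
Second, on every closed interval $\KK\subset\Theta$ of positive length,
\[
\inf_{\bar\vartheta_\varepsilon}\sup_{\vartheta\in\KK}
\varphi^{-2}\Ex_\vartheta(\bar\vartheta_\varepsilon-\vartheta)^2
=\Ex\tilde\xi_0^2-\delta\,\Ex\sigma^4\min_\KK J+o(\delta),
\]
where $\sigma^2$ is the limit posterior variance. The BE attain both terms.
Third, if the regular part of the signal and the prior are smooth, the laws have
expansions of all orders for every $|\kappa|<\frac12$, the jump included.

The main difficulty is that the MLE is a discontinuous functional of a rough
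process. We show that its law is nevertheless a smooth function of the mean and
covariance of the process. To do so we count, scale by scale, the places where
the process nearly attains its maximum. The underlying tools are classical: the
Cameron--Martin formula, Gaussian interpolation, and integration by parts as in
Malliavin calculus. Cameron--Martin shifts are used in \cite{CCJN} to prove
continuity of the distribution function of a Gaussian argmax, and
near-maximizers of general Gaussian processes are studied in \cite{O26}. The
change of measure in Lemma \ref{Lid} is that of \cite{NKL,DY}.

\section{Main result}

We take $0<\alpha<\beta<T$ and the signal
\[
S(\vartheta,t)=S_0(t-\vartheta)+h(\vartheta,t),\qquad
S_0(t)=\left(a\1_{\{t\ge0\}}+b\1_{\{t<0\}}\right)|t|^\kappa .
\]
A dot denotes the derivative in $\vartheta$. Put $H=\kappa+\frac12$ and
\[
\Gamma^2=\int_\RR[S_0(t-1)-S_0(t)]^2\dd t,\qquad
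\varphi=\Big(\frac\varepsilon\Gamma\Big)^{1/H},\qquad
\delta=\frac{\varphi^2}{\varepsilon^2}=\frac{\varphi^{1-2\kappa}}{\Gamma^2}.
\]

{\it Condition $\cal A$.}
\begin{enumerate}
\item {\it $\kappa\in(0,\frac12)$ and $\Gamma>0$.}
\item {\it $h(\vartheta,\cdot)\in L_2(0,T)$, and $\dot h$ exists, is continuous
in $\vartheta$ and is bounded.}
\item {\it Distinct points of $[\alpha,\beta]$ give distinct signals in
$L_2(0,T)$.}
\end{enumerate}
For $a=b$, the first two items are the assumptions of \cite{CDK}. The third is
identifiability, which is used there as well (Lemma 2). We list it because it
does not follow from the others, as the example
$h=\frac{\vartheta-\vartheta_1}{\vartheta_2-\vartheta_1}
[S_0(t-\vartheta_1)-S_0(t-\vartheta_2)]$ shows.

The MLE is the smallest maximizer over $[\alpha,\beta]$ of
\[
V(\theta,X^T)=\exp\Big\{\frac1{\varepsilon^2}\int_0^TS(\theta,t)\dd X_t
-\frac1{2\varepsilon^2}\int_0^TS(\theta,t)^2\dd t\Big\}.
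\]
The BE is the mean of the density proportional to $p(\theta)V(\theta,X^T)$. The
prior density $p$ is positive and Lipschitz on $[\alpha,\beta]$; for continuous
$p$ see Remark 2.2.

For $x,y\in\Theta$ let
$B(x,y)=\frac{\partial}{\partial x}\int_0^TS_0(t-x)\dot h(y,t)\dd t$ and
\begin{align*}
K(x,y)={}&B(x,y)+B(y,x)+\int_0^T\dot h(x,t)\dot h(y,t)\dd t\\
&-\int_{\RR\setminus[0,T]}S_0'(t-x)S_0'(t-y)\dd t .
\end{align*}
Since $S_0'$ is locally integrable, $K$ is bounded and continuous. Put
\[
J(\vartheta)=K(\vartheta,\vartheta),\qquad
\omega(\vartheta,r)=\sup_{|x-\vartheta|,|y-\vartheta|\le r}|K(x,y)-J(\vartheta)|.
\]
Direct integration identifies $J$ as the finite part of the Fisher information:
\[
J(\vartheta)=\lim_{r\to0}\Big\{\int_0^T\dot S(\vartheta,t)^2
\1_{\{|t-\vartheta|>r\}}\dd t-\frac{(a^2+b^2)\kappa^2}{1-2\kappa}\,r^{2\kappa-1}\Big\}.
\]
For example, $h=0$ gives
$J(\vartheta)=-\frac{\kappa^2}{1-2\kappa}
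[a^2(T-\vartheta)^{2\kappa-1}+b^2\vartheta^{2\kappa-1}]<0$.

For a continuous function $y$ on an interval, let $\hat\xi(y)$ be its smallest
maximizer, and let
\[
\pi(u)=\frac{e^{y(u)}}{\int e^{y(v)}\dd v},\qquad
\langle f\rangle=\int f(u)\pi(u)\dd u,\qquad \tilde\xi(y)=\langle u\rangle .
\]
A statement about $\xi$, $u_\varepsilon$ or $\mu_l$ without an accent refers to
both estimators. Let $W^H$ be a two-sided fBm, with covariance
$\Sigma(u,v)=\frac12(|u|^{2H}+|v|^{2H}-|u-v|^{2H})$, and let
$\zeta\sim{\cal N}(0,1)$ be independent of it. For $0\le s\le1$ define
\[
Y_s(u)=W^H(u)-\frac{|u|^{2H}}2+\sqrt s\,\zeta u-\frac{su^2}2,\quad u\in\RR,
\qquad \xi_s=\xi(Y_s).
\]
The variables $\hat\xi_0,\tilde\xi_0$ are the limits in \eqref{old}. Let
$\sigma^2=\langle u^2\rangle-\langle u\rangle^2$, computed for $y=Y_0$. Finally,
put $w(x)=1+|x|$, and $\|\mu\|_m=\int w^m\dd|\mu|$ for a signed measure $\mu$.

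Efficiency of second order refers to the following bound. For every closed
interval $\KK\subset\Theta$ of positive length and all estimators
$\bar\vartheta_\varepsilon$,
\begin{equation}\label{lb}
\liminf_{\varepsilon\to0}\frac1\delta\Big[\sup_{\vartheta\in\KK}
\varphi^{-2}\Ex_\vartheta(\bar\vartheta_\varepsilon-\vartheta)^2
-\Ex\tilde\xi_0^2\Big]\ge-\Ex\sigma^4\min_\KK J .
\end{equation}
An estimator is {\it second-order efficient} if, for every such $\KK$, the limit
exists and equals the right-hand side.

The bound follows from Theorem \ref{T1} below, whose proof does not use it. Take
an interval $\Theta'\subset\KK$. The supremum in \eqref{lb} is at least the
normalized Bayes risk of the uniform prior on $\Theta'$. Apply the theorem with
$\Theta'$ as the parameter set, and discard the points within $\varphi^{1-\nu}$
of its ends. The Bayes risk is then at least
\[
(1-C\varphi^{1-\nu})\Big(\Ex\tilde\xi_0^2-\delta\,\Ex\sigma^4\sup_{\Theta'}J
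-o(\delta)\Big).
\]
Here $\varphi^{1-\nu}=o(\delta)$. Shrinking $\Theta'$ to a minimizer of $J$ on
$\KK$ gives \eqref{lb}.

\begin{theorem}\label{T1}
There are signed measures $\hat\mu_l,\tilde\mu_l$, $l\ge0$, which depend only on
$H$ and satisfy $\mu_0=\LL(\xi_0)$, with the following property. Let Condition
$\cal A$ hold, and let $m\ge0$, $n\ge1$, $0<\nu<\kappa$. For all small
$\varepsilon$ and all
$\vartheta\in[\alpha+\varphi^{1-\nu},\beta-\varphi^{1-\nu}]$, both estimators
satisfy
\begin{equation}\label{main}
\Big\|\LL_\vartheta(u_\varepsilon)-\sum_{l<n}\big(\delta J(\vartheta)\big)^l\mu_l
\Big\|_m\le C\left(\delta^n+\delta\,\omega(\vartheta,\varphi^{1-\nu})
+\varphi^{1-\kappa-\nu}\right).
\end{equation}
For $n=2$ the right-hand side is $o(\delta)$ uniformly on compacts of $\Theta$.
With the same uniformity,
\begin{align*}
\Ex_\vartheta|u_\varepsilon|^m&=\Ex|\xi_0|^m
+\delta J(\vartheta)\int|x|^m\mu_1({\rm d}x)+o(\delta),\\
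\Ex_\vartheta\tilde u_\varepsilon^2&=\Ex\tilde\xi_0^2
-\delta J(\vartheta)\,\Ex\sigma^4+o(\delta).
\end{align*}
The BE are second-order efficient.
\end{theorem}

{\bf Proof.} We expand the law of $\xi(Y)$ for Gaussian processes $Y$ on
$[-R,R]$ that contain an independent fBm, with bounds free of $R$. Then we
compare the log-likelihood with such a process.

Constants $C,c>0$ may depend on the model and on the exponents $k,m,n,\nu$ in a
statement. They never depend on $\varepsilon$, $\vartheta$, $R$ or the particular
process. In the lemmas $\nu>0$ is any sufficiently small number, and
$\gamma=\frac{1+H}2$. The statements that do not involve the signal are proved
for all $H\in(0,1)$.

On the interval $\{u:\vartheta+\varphi u\in[\alpha,\beta]\}$ put
\begin{align*}
G_\varepsilon(u)&=\frac1\varepsilon\int_0^T
[S(\vartheta+\varphi u,t)-S(\vartheta,t)]\dd W_t,\\
\bar Y_\varepsilon(u)&=G_\varepsilon(u)-\tfrac12\Ex G_\varepsilon(u)^2
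+\ell_\varepsilon(u).
\end{align*}
Here $\ell_\varepsilon=0$ for the MLE and
$\ell_\varepsilon(u)=\ln[p(\vartheta+\varphi u)/p(\vartheta)]$ for the BE. The
process $\bar Y_\varepsilon-\ell_\varepsilon$ is the normalized log-likelihood
ratio, so $u_\varepsilon=\xi(\bar Y_\varepsilon)$.

\begin{lemma}\label{Lcov}
We have
\begin{equation}\label{cov}
\Ex G_\varepsilon(u)G_\varepsilon(v)=\Sigma(u,v)+\delta\int_0^u\!\!\int_0^v
K(\vartheta+\varphi x,\vartheta+\varphi y)\dd y\dd x
\end{equation}
and $c|u-v|^{2H}\le\Ex|G_\varepsilon(u)-G_\varepsilon(v)|^2\le C|u-v|^{2H}$.
\end{lemma}
{\bf Proof.} Expand the product of the two increments of $S$. Integrated over
$\RR$, the product of the increments of $S_0$ gives
$\Gamma^2\varphi^{2H}\Sigma=\varepsilon^2\Sigma$. Subtracting its integral over
$\RR\setminus[0,T]$ and adding the three products containing $h$ gives the four
terms of $K$. In particular,
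\[
\|S(x,\cdot)-S(y,\cdot)\|_{L_2}^2=\Gamma^2|x-y|^{2H}+O(|x-y|^2).
\]
This proves the upper bound, and the lower bound near the diagonal. Away from
the diagonal, use item 3 of Condition $\cal A$ and compactness. \qed

Let $R$ be a positive integer and $I=[-R,R]$. A process on $I$ is
{\it admissible} if
\[
Y(u)=\tfrac12W^H(u)+U(u)-\tfrac12|u|^{2H},
\]
where $W^H$ is some two-sided fBm, $U$ is a continuous Gaussian process
independent of it, $U(0)=0$, and $\Ex|U(u)-U(v)|^2\le C|u-v|^{2H}$. We do not
require $U$ to be centered.

A process $Y$ on a closed interval containing $[-1,1]$ is {\it tame} if $Y(0)=0$
and
\[
Y(u)\le L-c|u|^{2H},\qquad |Y(u)-Y(v)|\le Lw(u)|u-v|^{H/2}\quad(|u-v|\le1),
\]
with a random variable $L\ge1$ such that $\Ex L^k\le C_k$ for all $k$.

\begin{lemma}\label{Ltame}
Admissible processes, $\bar Y_\varepsilon$ and $Y_s$ are tame. For a tame
process and every $k$,
\[
|\hat\xi|\le CL^C,\qquad \pi(u)\le CL^Cw(u)^{-k},\qquad
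\langle u\arctan u\rangle-\langle u\rangle\langle\arctan u\rangle\ge cL^{-C}.
\]
\end{lemma}
{\bf Proof.} Let $G$ be Gaussian, with $G(0)=0$ and
$\Ex|G(u)-G(v)|^2\le C|u-v|^{2H}$. Apply Kolmogorov's criterion on each unit
interval and sum high moments over these intervals. This gives
$|G(u)|\le L'w(u)^{3H/2}$ and the required H\"older bound for $G$, with all
moments of $L'$ bounded. Young's inequality and Lemma \ref{Lcov} now give
tameness. Here we use that $\ell_\varepsilon$ is bounded and Lipschitz, and that
$\sqrt s\zeta u-su^2/2\le\zeta^2/2$.

The bound on $\hat\xi$ follows from $\max Y\ge0$. Next, $Y\ge\max Y-1$ on an
interval of length $(Lw(\hat\xi))^{-2/H}$. Hence
$\pi(u)\le CL^C\min(1,e^{L-c|u|^{2H}})$, which implies the second bound.

Choose $d\le CL^C$ such that $\pi\le d$ and $\int_{|u|\le d}\pi\ge\frac34$. With
probability at least $\frac9{16}-\frac14$, two independent points $u,v$ drawn
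from $\pi$ lie in $[-d,d]$ and are at least $1/(8d)$ apart. The covariance in
the lemma is half the mean of $(u-v)(\arctan u-\arctan v)$, so it is at least
$cd^{-4}$. \qed

We use the Cameron--Martin formula in the following form. Let $Y-\frac12W^H$ be
any continuous process independent of $W^H$, and suppose that
\[
\|\psi\|^2:=c_H\int_\RR|z|^{2H-1}|\widehat{\psi'}(z)|^2\dd z<\infty ,
\]
where $c_H$ is a normalizing constant and $\widehat{\psi'}$ is a Fourier
transform. There is a linear functional $N(\psi)\sim{\cal N}(0,\|\psi\|^2)$ of
$W^H$ whose covariance with $\frac12W^H(u)$ is $\psi(u)-\psi(0)$, and
\begin{equation}\label{CM}
\Ex F(Y+\psi)=\Ex[F(Y){\cal E}(\psi)],\qquad
{\cal E}(\psi)=e^{N(\psi)-\|\psi\|^2/2}.
\end{equation}
Here and below, functionals and sets of paths are invariant under adding a
constant to the path. The norm is finite for $\arctan u$, for $\min(u_+,1)$ and
for $\Lambda(u)=(1-|u|)_+$. By scaling,
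$\|\Lambda((\cdot-x)/r)\|=r^{-H}\|\Lambda\|$.

Suppose that $\|\psi_i\|\le C$ and that the sets of paths $E_i+\psi_i$,
$1\le i\le M$, are disjoint. By \eqref{CM},
$\Pb(Y\in E_i)=\Ex[{\cal E}(\psi_i);Y\in E_i+\psi_i]$. Therefore
\begin{equation}\label{count}
\sum_i\Pb(Y\in E_i)\le\Ex\max_i{\cal E}(\psi_i)
\le\Big(\sum_i\Ex\,{\cal E}(\psi_i)^{1/\nu}\Big)^\nu\le CM^\nu .
\end{equation}

For an integer $j\ge0$ and for $t\ge0$, $d\ge1$, let ${\cal N}_j(Y;t,d)$ be the
number of points $x\in2^{-j}\ZZ\cap I$ with $|x|\le d$ and
\[
\max_{|u-x|\le2^{-j}}Y(u)\ge\max_IY-t2^{-jH}.
\]

\begin{lemma}\label{Lnear}
Let $Y-\frac12W^H$ be a continuous process on $I$, independent of $W^H$. For
all integers $k\ge1$ and all $\eta>0$,
\begin{gather}
\|{\cal N}_j(Y;t,d)\|_{L_k}\le C(1+t)^{1/H}(d2^j)^\nu,\label{near}\\
\Pb\left(Y(\hat\xi)-Y(z)\le\eta|z-\hat\xi|^\gamma
\text{ for some }z\ne\hat\xi\right)\le CR\eta^{1-\nu}.\label{stab}
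\end{gather}
In particular, the maximizer is almost surely unique.
\end{lemma}
{\bf Proof.} For $r>0$ consider the nonempty cells $I\cap[ir,(i+1)r]$, and let
$M_i$ be the maximum of the path on cell $i$. The function
$\chi_i(u)=\Lambda(u/r-i)+\Lambda(u/r-i-1)$ has norm $Cr^{-H}$. It equals $1$ on
cell $i$ and vanishes on every cell $i'$ with $|i'-i|\ge2$.

For \eqref{near} take $r=(1+t)^{1/H}2^{-j}$. Call a cell high if it meets
$[-d-1,d+1]$ and $M_i\ge\max Y-r^H$. Fix a parity. For a set $A$ of $k$ indices
of this parity, let $E_A$ be the set of paths for which all cells of $A$ are
high. After we add $2r^H\sum_{i\in A}\chi_i$ to such a path, the cells of $A$
have strictly larger maxima than all other cells of this parity. So the
translated sets are disjoint. At most $(Cd2^j)^k$ of them are nonempty. By
\eqref{count}, the number ${\cal N}'$ of high cells of this parity satisfies
$\Ex\binom{{\cal N}'}{k}\le C(d2^j)^\nu$. Each high cell accounts for at most
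$r2^j+3$ points $x$, and \eqref{near} follows.

Suppose that the event in \eqref{stab} occurs. Choose $r\le R$, an integer power
of $2$, with $2r\le|z-\hat\xi|<4r$, and put $t=\eta(4r)^\gamma$. For some $i$
and some $2\le|e|\le4$, the path belongs to
\[
E_{i,e}=\{M_i=\max Y,\ M_i-M_{i+e}\le t\}.
\]
Let $t\le r^H$, and fix $e$ and the parity of $i$. The sets
$E_{i,e}+2lt\chi_i$, $1\le l\le n:=\lceil r^H/t\rceil$, are disjoint. Indeed, on
such a set $i$ is the unique highest cell of its parity, and
$M_i-M_{i+e}\in[2lt,(2l+1)t]$ determines $l$. The shifts have bounded norms, so
\eqref{count} gives $n\sum_i\Pb(Y\in E_{i,e})\le C(nR/r)^\nu$. Thus the scale
$r$ contributes a probability of at most
\[
C(R/r)^\nu(\eta r^{\gamma-H})^{1-\nu}.
\]
This bound is trivial when $t>r^H$. For small $\nu$ the exponent of $r$ is
positive, and summation over $r\le R$ proves \eqref{stab}. \qed

For $i=(j,x)$ with $j\ge0$ and $x\in2^{-j}\ZZ\cap I$, let
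$\Lambda_i(u)=\Lambda(2^j(u-x))$. Write
$\partial_{i_1}\cdots\partial_{i_n}\Ex g(\xi(Y))$ for the mixed derivative of
$\Ex g(\xi(Y+\sum t_l\Lambda_{i_l}))$ in $t_1,\dots,t_n$ at zero. By \eqref{CM}
it has the form
\begin{equation}\label{der}
\Ex[g(\xi(Y))P_{i_1\dots i_n}],
\end{equation}
where $P_{i_1\dots i_n}$ is a polynomial in the variables $N(\Lambda_{i_l})$.
The next lemma is the central estimate: summing these derivatives over all
positions costs almost nothing.

\begin{lemma}\label{Lder}
Let $Y$ be admissible, and let $g$ be continuous with $|g|\le w^m$. Fix
$j_1,\dots,j_n$, and put $|j|=\sum j_l$ and $i_l=(j_l,x_l)$. Then
\[
\sum_{x_1,\dots,x_n}\ \prod_lw(x_l)^m\,
\big|\partial_{i_1}\cdots\partial_{i_n}\Ex g(\xi(Y))\big|\le C2^{\gamma|j|}.
\]
\end{lemma}
{\bf Proof.} {\it The maximizer.} Assume $j_1\le\dots\le j_n$. The functions
$e_l=2^{-j_lH}\Lambda_{i_l}$ have norm $\|\Lambda\|$. By \eqref{CM},
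$F(t)=\Ex g(\hat\xi(Y+\sum t_le_l))$ is smooth, and is bounded together with
each of its derivatives. For such a function of one variable,
\[
F'(0)=\int_0^\infty e^{-t}\left[(F-F')(t)-(F-F')(0)\right]{\rm d}t .
\]
We apply this in each variable. Let $\tau_1,\dots,\tau_n$ be standard
exponential variables, independent of each other and of $(W^H,U)$. Put
$\tau=\sum\tau_l$ and $Y_A=Y+\sum_{l\in A}\tau_le_l$. Then
\[
\frac{\partial^nF(0)}{\partial t_1\cdots\partial t_n}=\Ex[\Delta P],\qquad
\Delta=\sum_{A\subset\{1,\dots,n\}}(-1)^{n-|A|}g(\hat\xi(Y_A)),
\]
where $P=\prod_l(1-\partial/\partial t_l)\,{\cal E}(\sum t_le_l)|_{t=0}$ has
bounded moments of all orders. As $\gamma>H$, it suffices to prove
\begin{equation}\label{goal}
\Ex\sum_{x_1,\dots,x_n}\prod_lw(x_l)^m|\Delta P|\le C2^{\nu|j|}.
\end{equation}

Suppose that $\Delta\ne0$. For every $l$ there is then a set $A\not\ni l$ such
that $z=\hat\xi(Y_A+\tau_le_l)$ differs from $\hat\xi(Y_A)$. Since $e_l\ge0$,
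this forces $e_l(z)>0$, that is, $|z-x_l|<2^{-j_l}$. Put
$A'=A\cap\{1,\dots,l-1\}$. The ordering of the scales gives
\[
0\le Y_A+\tau_le_l-Y_{A'}\le\tau2^{-j_lH}.
\]
Hence $Y_{A'}(z)\ge\max Y_{A'}-\tau2^{-j_lH}$. Note that $Y_{A'}$ involves only
the positions $x_1,\dots,x_{l-1}$.

At a maximizer of any $Y_A$ we have $Y\ge-\tau$. So all these maximizers, and
all the $x_l$, are bounded in absolute value by
$D=1+\lceil((L+\tau)/c)^{1/(2H)}\rceil$. On the event $D=d$, choose the positions
one after another. The number of tuples with $\Delta\ne0$ is at most
$\prod_l2^n{\cal N}_l^*$, where
\[
{\cal N}_l^*=\max\left\{{\cal N}_{j_l}(Y_{A'};\tau,d):
A'\subset\{1,\dots,l-1\},\ |x_1|,\dots,|x_{l-1}|\le d\right\}.
\]
Let $P^*$ be the maximum of $|P|$ over $|x_1|,\dots,|x_n|\le d$.

Each of these maxima has $M\le Cd^n2^{|j|}$ terms. The $L_k$ norm of a maximum
of $M$ variables is at most $M^{1/k}$ times the largest of their norms. Take $k$
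large and apply \eqref{near} conditionally on $\tau_1,\dots,\tau_n$. H\"older's
inequality gives $\|P^*\prod_l{\cal N}_l^*\|_{L_2}\le C(d2^{|j|})^\nu$. The left
side of \eqref{goal} is therefore at most
\[
C2^{\nu|j|}\sum_d d^{(n+1)m+\nu}\,\Pb(D=d)^{1/2}.
\]
All moments of $D$ are bounded, so \eqref{goal} holds.

{\it The mean.} By \eqref{der} we may take $g$ smooth. The derivative of
$\langle f\rangle$ in a direction $\psi$ is
$\langle f\psi\rangle-\langle f\rangle\langle\psi\rangle$. So the mixed
derivative is a finite linear combination of terms
$\Ex[g^{(k)}(\tilde\xi)\Pi]$. Here $\Pi$ is a product of brackets of products of
$u$ and the $\Lambda_{i_l}$, in which every $\Lambda_{i_l}$ occurs exactly once.

Let $\nabla$ be the derivative in the direction $\psi=\arctan$, and put
$N=N(\psi)$ and $v=\nabla\tilde\xi$. Integration by parts in $N$ gives
$\Ex\nabla F=\Ex NF$, and hence
\[
\Ex[g'(\tilde\xi)\Pi]=\Ex\left[g(\tilde\xi)\big(N\Pi/v-\nabla(\Pi/v)\big)\right].
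\]
After $k$ such steps, $g(\tilde\xi)$ is multiplied by a polynomial in $N$, $1/v$
and brackets, which may now contain $\psi$. Each monomial still contains every
$\Lambda_{i_l}$ exactly once. All terms are integrable by Lemma \ref{Ltame}.
Take absolute values inside the brackets and use
$\sum_xw(x)^m\Lambda_{(j,x)}(u)\le Cw(u)^m$. Lemma \ref{Ltame} then bounds the
whole sum by a constant. \qed

A {\it pair} $\pp=(q,f)$ consists of a bounded symmetric function $q$ on $I^2$
and a bounded function $f$ on $I$, both measurable. Put
$Q(u,v)=\int_0^u\int_0^vq$ and
\[
|\pp|_k=\sup\frac{|q(x,y)|}{w(x)^kw(y)^k}+\sup\frac{|f(x)|}{w(x)^k}.
\]
The pair is {\it admissible} if $|q|\le R^{-2}$, $|f|\le R^{-1}$, and
$\frac34\Sigma+Q$ is positive semidefinite. In that case the Gaussian process
$Y^\pp$ with covariance $\Sigma+Q$ and mean $\int_0^uf-\frac12|u|^{2H}$ is
admissible: take $U$ with covariance $\frac34\Sigma+Q$ and mean $\int_0^uf$.

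\begin{lemma}\label{Ltay}
There are $l$-linear maps $A_l^R$ from pairs to signed measures, with
$\|A_l^R(\pp_1,\dots,\pp_l)\|_m\le C\prod_i|\pp_i|_k$, such that for every
admissible pair
\[
\Big\|\LL(\xi(Y^\pp))-\sum_{l<n}A_l^R(\pp,\dots,\pp)\Big\|_m\le C|\pp|_k^n .
\]
\end{lemma}
{\bf Proof.} We use the Schauder basis $\Lambda_i$, $i=(j,x)$, where $x\in I$ is
an integer if $j=0$ and an odd multiple of $2^{-j}$ if $j\ge1$. The coefficients
of a function $y$ are $y(x)$ and $y(x)-\frac12[y(x-2^{-j})+y(x+2^{-j})]$,
respectively. The coefficients $f_i$ of $\int_0^uf$ and $Q_{ii'}$ of $Q$ satisfy
\[
|f_i|\le C|\pp|_k2^{-j}w(x)^{k+1},\qquad
|Q_{ii'}|\le C|\pp|_k2^{-j-j'}[w(x)w(x')]^{k+1}.
\]
Put ${\cal D}_\pp=\sum f_i\partial_i+\frac12\sum Q_{ii'}\partial_i\partial_{i'}$
and define
\[
\int g\dd A_l^R(\pp_1,\dots,\pp_l)=\frac1{l!}\,
{\cal D}_{\pp_1}\cdots{\cal D}_{\pp_l}\Ex g(\xi(Y^{\bf 0})).
\]
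Let $g$ be continuous with $|g|\le w^m$. By Lemma \ref{Lder}, the terms with
given scales contribute at most $C2^{(\gamma-1)|j|}\prod|\pp_i|_k$. This is
summable over the scales, which proves the bound on $A_l^R$.

The pairs $s\pp$, $0\le s\le1$, are admissible. In $Y^{s\pp}$ replace $U$ by its
Schauder sum over $j\le M$, and call the result $Y^{s,M}$. This sum is a linear
interpolation of $U$, so $Y^{s,M}$ is admissible uniformly in $M$. Given the
finitely many coefficients of $U$, the expectation of $g(\xi(Y^{s,M}))$ is a
smooth function of them with bounded derivatives, by \eqref{CM}. The
coefficients form a Gaussian vector whose mean and covariance are affine in $s$.
The Gaussian interpolation formula gives
\[
\frac{{\rm d}^l}{{\rm d}s^l}\Ex g(\xi(Y^{s,M}))
=({\cal D}_\pp^M)^l\,\Ex g(\xi(Y^{s,M})),
\]
where ${\cal D}^M_\pp$ contains only the scales up to $M$. By Lemma \ref{Lder},
the $n$th derivative is at most $C|\pp|_k^n$ in absolute value.

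Write Taylor's formula on $[0,1]$ and let $M\to\infty$. The paths converge
uniformly and the maximizer is unique, so $\xi(Y^{s,M})\to\xi(Y^{s\pp})$ almost
surely. Each term \eqref{der} converges, and the bound by scales gives dominated
convergence of the series. \qed

\begin{lemma}\label{Lpos}
There is $c_0>0$ such that $\frac34\Sigma+Q$ is positive semidefinite on $I$
whenever $q$ is smooth and $|\partial_x^i\partial_y^jq|\le c_0R^{2H-2-i-j}$ for
$i,j\in\{0,1\}$.
\end{lemma}
{\bf Proof.} By scaling we may take $R=1$. Let $\varrho$ be a finite signed
measure on $I$, and put $\Sigma[\varrho]=\iint\Sigma\dd\varrho\dd\varrho$. If
$\psi\in C^2(I)$ and $\psi(0)=0$, extend $\psi'$ linearly to zero at $\pm2$. This
gives $\|\psi\|\le C\sup_I(|\psi'|+|\psi''|)$. Since $\psi(u)$ is the covariance
of $N(\psi)$ and $\frac12W^H(u)$,
\[
\Big|\int\psi\dd\varrho\Big|\le C\,\Sigma[\varrho]^{1/2}\sup_I(|\psi'|+|\psi''|).
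\]
Apply this first to $\partial_vQ(\cdot,v)$ and $\partial_v^2Q(\cdot,v)$, and then
to $\psi(v)=\int Q(u,v)\varrho({\rm d}u)$. We get
$|\iint Q\dd\varrho\dd\varrho|\le Cc_0\Sigma[\varrho]$. \qed

\begin{lemma}\label{Ltr}
Let $Y$ be admissible, let $\bar Y$ be tame on an interval $\bar I\supset I$, and
let $(W^H,Y,\bar Y)$ be jointly Gaussian. Suppose that $Z=\bar Y-Y$ satisfies
$\Ex|Z(u)-Z(v)|^2\le\eta^2|u-v|^2$ on $I$, where $0\le\eta\le1$. Then, for every
$k$,
\[
\|\LL(\xi(\bar Y))-\LL(\xi(Y))\|_m\le C\left(R^{m+2}\eta^{1-\nu}+R^{-k}\right).
\]
\end{lemma}
{\bf Proof.} We may assume that $\bar I$ is bounded, because $\|\cdot\|_m$ is
lower semicontinuous under weak convergence.

{\it The maximizer.} By Lemma \ref{Ltame}, restricting $\bar Y$ to $I$ costs at
most $CR^{-k}$. By Kolmogorov's criterion, the $\gamma$-H\"older constant of $Z$
on $I$ is $O(R\eta)$ in every $L_l$. It therefore exceeds $R\eta^{1-\nu/2}$ with
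probability at most $C\eta$. By \eqref{stab}, the maximizers of $Y$ and $Y+Z$ on
$I$ coincide outside an event of probability at most $CR^2\eta^{1-\nu}$. On $I$
the weight $w^m$ is at most $CR^m$.

{\it The mean.} Let $\psi=\arctan$, $N=N(\psi)$ and
$\bar\psi(u)={\rm Cov}(N,\bar Y(u))$. Then $|\bar\psi|\le Cw^2$, and
$|\bar\psi-\psi|\le CR\eta$ on $I$. Let $\nabla$ differentiate functionals of
$(Y,\bar Y)$ in the direction $(\psi,\bar\psi)$. Put $x=\tilde\xi(Y)$,
$\bar x=\tilde\xi(\bar Y)$, $v=\nabla x$ and $\bar v=\nabla\bar x$. In every
$L_l$,
\[
|x-\bar x|+|v-\bar v|=O(R^2\eta+R^{-k}).
\]
Indeed, restriction to $I$ costs $O(R^{-k})$ by Lemma \ref{Ltame}, and on $I$
the two densities $\pi$ differ in $L_1$ by at most $C\sup|Z|$.

Let $g_1$ be a primitive of a continuous $g$ with $|g|\le w^m$. The formula
$\Ex\nabla F=\Ex NF$, with $F=[g_1(x)-g_1(\bar x)]/v$, gives
\[
\Ex[g(x)-g(\bar x)]=\Ex\Big[\big(g_1(x)-g_1(\bar x)\big)
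\Big(\frac Nv+\frac{\nabla v}{v^2}\Big)\Big]
+\Ex\Big[g(\bar x)\frac{\bar v-v}v\Big].
\]
H\"older's inequality and Lemma \ref{Ltame} finish the proof. \qed

The next lemma removes $R$ from the coefficients of an expansion.

\begin{lemma}\label{Llim}
Let $0=\lambda_0<\lambda_1<\dots\to\infty$ and $A>0$. Suppose that signed
measures $M(s)$ and $\mu_l^R$ of finite norm satisfy
\[
\Big\|M(s)-\sum_{l<n}s^{\lambda_l}\mu_l^R\Big\|_m\le C(s^{\lambda_n}+R^{-k})
\]
for all $n,k$, all large integers $R$, and $0<s\le R^{-A}$. Then there are
measures $\mu_l$ such that $\|\mu_l^R-\mu_l\|_m=O(R^{-k})$ for every $k$, and
$\|M(s)-\sum_{l<n}s^{\lambda_l}\mu_l\|_m=O(s^{\lambda_n})$ as $s\to0$.
\end{lemma}
{\bf Proof.} Compare the bounds for $R$ and $R+1$ at $s=t(R+1)^{-A}$,
$0<t\le1$. The functions $t^{\lambda_l}$ are linearly independent, so
$\|\mu_l^R-\mu_l^{R+1}\|_m\le CR^{A(\lambda_l-\lambda_n)}$. As $n$ is arbitrary,
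the first claim follows. For the second, take $R=\lfloor s^{-1/A}\rfloor$. \qed

Let $\pp_*$ be the pair $q=1$, $f(x)=-x$. The restriction of $Y_s$ to $I$ has the
law of $Y^{s\pp_*}$, and $s\pp_*$ is admissible for $s\le R^{-2}$. Apply Lemma
\ref{Ltay}, Lemma \ref{Ltr} with $\eta=0$, and Lemma \ref{Llim}. We obtain the
measures
\[
\mu_l=\lim_{R\to\infty}A_l^R(\pp_*,\dots,\pp_*),\qquad\mu_0=\LL(\xi_0),
\]
which depend only on $H$, and the expansion
\begin{equation}\label{ref}
\Big\|\LL(\xi_s)-\sum_{l<n}s^l\mu_l\Big\|_m=O(s^n),\qquad s\to0 .
\end{equation}

\begin{lemma}\label{Lid}
Let $\pi$ correspond to $Y_0$, let $\mathsf n$ be the standard normal density,
and put $\rho_y(v)=\pi(v)\,\mathsf n(y-\sqrt s\,v)$. For measurable $g\ge0$,
\begin{equation}\label{id}
\Ex g(\xi_s)=\Ex\iint g\big(\xi(\ln\rho_y)-v\big)\rho_y(v)\dd v\dd y .
\end{equation}
Moreover, $\int x^2\tilde\mu_1({\rm d}x)=-\Ex\sigma^4$.
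\end{lemma}
{\bf Proof.} Under the density $e^{Y_0(v)}$, the mean of $Y_0(u)$ becomes
$\frac12|v|^{2H}-\frac12|u-v|^{2H}$. So, up to an additive constant, $Y_0$
acquires the law of $Y_0(\cdot-v)$. Since $\pi(v)=e^{Y_0(v)}\pi(0)$, we have
\[
\Ex[F(Y_0(\cdot+v))\pi(v)]=\Ex[F(Y_0)\pi(-v)].
\]
Take $F(Y)=\int g(\xi(Y+\ln\mathsf n(z-\sqrt s\,\cdot)))\,\mathsf n(z)\dd z$,
integrate over $v$, and put $y=z+\sqrt s\,v$. This gives \eqref{id}.

For the BE and $g(x)=x^2$, the double integral in \eqref{id} is the minimal mean
square error of $v\sim\pi$ given $vt+B_t$, $t\le s$, where $B$ is an independent
Wiener process. Let $\sigma_t^2$ be the posterior variance at time $t$. For a
prior with all moments finite, this error has derivative
$-\Ex(\sigma_s^4\mid\pi)$ in $s$ \cite{GWSV}. Hence
$\Ex\tilde\xi_s^2=\Ex\sigma^2-\int_0^s\Ex\sigma_t^4\dd t$. As $t\to0$ we have
$\sigma_t\to\sigma$, and $\Ex\sigma_t^8\le\Ex\langle u^8\rangle<\infty$. It
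remains to compare with \eqref{ref}. \qed

We now prove \eqref{main}. Take $R=\lfloor\varphi^{-\nu'}\rfloor$, where
$\nu'\in(0,\nu)$ is small enough in terms of $\nu$, $m$ and $\kappa$. The kernel
$K$ need not be differentiable, so Lemma \ref{Lpos} cannot be applied to it. We
therefore remove $h$ near the cusp. Define $G^*$ and $K^*$ like $G_\varepsilon$
and $K$, with the same $W$, but with $h(\theta,t)$ replaced by
$h(\theta,t)\1_{\{|t-\vartheta|>\varphi R^2\}}$. Since $\dot h$ is bounded,
\[
|K^*-K|(\vartheta+\varphi x,\vartheta+\varphi y)\le C(\varphi R^2)^\kappa,
\qquad x,y\in I .
\]
By \eqref{cov}, the process $Y=G^*-\frac12\Ex G_\varepsilon^2$ on $I$ has the law
of $Y^\pp$, where
\[
q(x,y)=\delta K^*(\vartheta+\varphi x,\vartheta+\varphi y),\qquad
f(x)=-\delta\int_0^xK(\vartheta+\varphi x,\vartheta+\varphi y)\dd y .
\]

This pair is admissible for small $\varepsilon$. The bounds on $q$ and $f$ hold
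because $\delta R^2\to0$. Further, $G^*$ is the sum of two independent integrals,
over $|t-\vartheta|\le\varphi R^2$ and over the rest of $[0,T]$. The first has
covariance $\Sigma+\int_0^u\int_0^vq_0$, where
\[
q_0(x,y)=-\Gamma^{-2}\int_{|t|>R^2}S_0'(t-x)S_0'(t-y)\dd t,\qquad
|\partial_x^i\partial_y^jq_0|\le CR^{2(2H-2-i-j)} .
\]
By Lemma \ref{Lpos}, this covariance dominates $\frac14\Sigma$ for large $R$.
Hence so does the covariance of $G^*$.

We have $|\pp|_1\le C\delta$ and
\[
|\pp-\delta J(\vartheta)\pp_*|_1\le C\delta\,\omega(\vartheta,\varphi R)
+C\varphi^{1-\kappa}R^{2\kappa}.
\]
Lemma \ref{Ltay}, multilinearity and the rapid convergence of
$A_l^R(\pp_*,\dots,\pp_*)$ now give \eqref{main} with $\xi(Y)$ in place of
$u_\varepsilon$.

Enlarge the probability space by drawing the components $(W^H,U)$ of $Y$ from
their conditional law given $Y$, conditionally independently of $W$. All
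processes are then jointly Gaussian. The difference
$Z=\bar Y_\varepsilon-Y=G_\varepsilon-G^*+\ell_\varepsilon$ satisfies
\[
\Ex|Z(u)-Z(v)|^2\le C(\delta\varphi R^2+\varphi^2)|u-v|^2
\le C\varphi^{2-2\kappa}R^2|u-v|^2 .
\]
Lemma \ref{Ltr}, with $\eta=C\varphi^{1-\kappa}R$, gives
$\|\LL_\vartheta(u_\varepsilon)-\LL(\xi(Y))\|_m\le C\varphi^{1-\kappa-\nu}$.
This proves \eqref{main}.

Finally, $\varphi^{1-\kappa-\nu}=\Gamma^2\delta\varphi^{\kappa-\nu}=o(\delta)$,
and $K$ is continuous. The expansions of the moments follow from \eqref{main}
and Lemma \ref{Lid}. The expansion of $\Ex_\vartheta\tilde u_\varepsilon^2$ is
uniform on $\KK$, so the BE attain the right-hand side of \eqref{lb}. \qed

{\bf Remark 2.1.} If $\dot h$ is $\kappa$-H\"older in $\vartheta$, uniformly in
$t$, then $\omega(\vartheta,r)\le Cr^\kappa$. In this case \eqref{main}
identifies all terms with $l<\frac{1-\kappa}{1-2\kappa}$. Their number grows
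without bound as $\kappa\to\frac12$, and none of them depends on the prior.

{\bf Remark 2.2.} If $p$ is only continuous and positive on $[\alpha,\beta]$, we
still have $\|\LL_\vartheta(\tilde u_\varepsilon)-\tilde\mu_0\|_m\to0$. Indeed,
$\ell_\varepsilon$ changes $\pi$ by a bounded factor and does not change
$\bar\psi$. Otherwise it enters the proof of Lemma \ref{Ltr} for the mean only
through $\sup_I|\ell_\varepsilon|$. So in the last part of the proof we may fix a
large $R$, let $\varepsilon\to0$, and then let $R\to\infty$.

\section{Exact rate of convergence}

Theorem \ref{T1} determines the rate only if the first correction does not
vanish. For the BE this follows from Lemma \ref{Lid}. For the MLE we have no
closed formula for a moment of $\hat\mu_1$, so we study the probability of a very
small error instead.

\begin{theorem}\label{T2}
For every $H\in(0,1)$ the measures $\hat\mu_1$ and $\tilde\mu_1$ are nonzero.
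Under Condition $\cal A$, both estimators satisfy
\begin{align*}
\lim_{\varepsilon\to0}\delta^{-1}\|\LL_\vartheta(u_\varepsilon)-\LL(\xi_0)\|_0
&=|J(\vartheta)|\,\|\mu_1\|_0,\\
\lim_{\varepsilon\to0}\delta^{-1}\sup_x
|\Pb_\vartheta(u_\varepsilon\le x)-\Pb(\xi_0\le x)|
&=|J(\vartheta)|\sup_x|\mu_1(-\infty,x]| .
\end{align*}
These limits are positive if and only if $J(\vartheta)\ne0$. In particular they
are positive when $h=0$.
\end{theorem}
{\bf Proof.} The limits follow from Theorem \ref{T1}, so we only have to show
that $\hat\mu_1\ne0$. In the notation of Lemma \ref{Lid}, put
\[
{\cal H}(s)=\Ex\int\max_v\rho_y(v)\dd y .
\]
Up to normalization, ${\cal H}(0)=\Ex\max\pi$ is the Pickands constant in the
form of Dieker and Yakir \cite{DY}.

The functions $\mathsf n$ and $|\mathsf n'|$ at the point $y-\sqrt s\,v$ are at
most $Cw(v)^2w(y)^{-2}$. Tameness and Lemma \ref{Ltame} therefore give, for
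$|v-v'|\le r\le1$,
\[
\rho_y(v)\le CL^Cw(y)^{-2},\qquad
|\rho_y(v)-\rho_y(v')|\le CL^Cw(y)^{-2}r^{H/2}.
\]
Hence $\cal H$ is bounded on $[0,1]$, and by \eqref{id}
\begin{equation}\label{ball}
\Big|\frac{\Pb(|\hat\xi_s|\le r)}{2r}-{\cal H}(s)\Big|\le Cr^{H/2}.
\end{equation}

We claim that, for small $s$,
\begin{equation}\label{grow}
{\cal H}(s)-{\cal H}(0)\ge cs .
\end{equation}
We always have $\int\max_v\rho_y(v)\dd y\ge\max\pi$. Let $\Omega_\eta$ be the
event that $Y_0(z)\ge\max Y_0-\eta$ for some $z$ with $|z-\hat\xi_0|\ge1$. Take
$\eta=\sqrt s/10$. On $\Omega_\eta$ the same integral is at least
\[
e^{-\eta}\max\pi\int\max\{\mathsf n(y),\mathsf n(y-\sqrt s)\}\dd y
\ge e^{-\eta}\Big(1+\frac{\sqrt s}3\Big)\max\pi
\ge\Big(1+\frac{\sqrt s}5\Big)\max\pi .
\]
So \eqref{grow} will follow from
\begin{equation}\label{tie}
\liminf_{\eta\to0}\eta^{-1}\Ex[\max\pi;\Omega_\eta]>0 .
\end{equation}

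Let $M_-$, $M_0$, $M_+$ be the maxima of a path over $(-\infty,0]$, $[0,1]$,
$[1,\infty)$. The event $M_0<M_-\le M_+$ has positive probability for
$Y_0+t\Lambda(\cdot+1)+2t\Lambda(\cdot-2)$ when $t$ is large. By the
Cameron--Martin formula, it has positive probability for $Y_0$ too.

Put $\psi(u)=\min(u_+,1)$ and write $Y_0=Y^\circ+\zeta'\psi$, where $\zeta'$ is a
nondegenerate Gaussian variable independent of $Y^\circ$. There is a unique
$t^*=t^*(Y^\circ)$ for which $Y^\circ+t^*\psi$ has $M_-=M_+$. On the event above,
$t^*\le\zeta'$. Lowering the coefficient of $\psi$ leaves $M_-$ unchanged and
does not increase $M_0$. So, with positive probability, $Y^\circ+t^*\psi$ has
$M_0<M_-=M_+$. For such $Y^\circ$ and all small $\eta$, the inequality
$|\zeta'-t^*|\le\eta$ implies $\Omega_\eta$. Conditioning on $Y^\circ$ and Fatou's
lemma give \eqref{tie}.

Suppose now that $\hat\mu_1=0$. Fix an integer $n>6/H$. For small $t>0$ put
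\[
r=t^n,\qquad P(s)=\frac1{2r}\sum_{l=2}^{n-1}s^l\hat\mu_l[-r,r].
\]
By \eqref{ref} and \eqref{ball},
\[
|{\cal H}(s)-{\cal H}(0)-P(s)|\le C\left(r^{H/2}+s^n/r\right),\qquad0\le s\le t.
\]
Thus $|P|\le C$ on $[0,t]$. The polynomial $P$ has degree less than $n$ and a
double zero at the origin, so $|P(s)|\le C(s/t)^2$ on $[0,t]$. At $s=t^3$,
\eqref{grow} gives $ct^3\le C(t^4+t^{nH/2})$. This is false for small $t$. \qed

\section{Expansions of all orders}

For a smooth $h$ there is no need to modify the signal near the cusp, and the
term $\varphi^{1-\kappa-\nu}$ disappears from the remainder. We can then also
treat jumps ($\kappa=0$, $a\ne b$) and unbounded signals ($\kappa<0$).

{\it Condition $\cal B$.}
\begin{enumerate}
\item {\it $|\kappa|<\frac12$ and $\Gamma>0$.}
\item {\it $h\in C^\infty([\alpha,\beta]\times[0,T])$, and
$p\in C^\infty[\alpha,\beta]$ is positive.}
\item {\it Item 3 of Condition $\cal A$ holds.}
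\end{enumerate}
Now $K$ is smooth on $[\alpha,\beta]^2$, because
\[
B(x,y)=\frac\partial{\partial x}\int_{-x}^{T-x}S_0(t)\dot h(y,t+x)\dd t .
\]
We keep the definition $J(\vartheta)=K(\vartheta,\vartheta)$. Let
$0=\lambda_0<\lambda_1<\dots$ be the numbers $i(1-2\kappa)+j$, with integers
$i,j\ge0$, in increasing order.

\begin{theorem}\label{T3}
Let Condition $\cal B$ hold and let $\vartheta\in\Theta$. For each of the two
estimators there are signed measures $\mu_{l,\vartheta}$ such that, for all $m$
and $n$,
\[
\Big\|\LL_\vartheta(u_\varepsilon)-\sum_{l<n}\varphi^{\lambda_l}
\mu_{l,\vartheta}\Big\|_m=O(\varphi^{\lambda_n}).
\]
For the MLE, and for the BE with uniform prior,
\[
\|\LL_\vartheta(u_\varepsilon)-\mu_0-\delta J(\vartheta)\mu_1\|_m
=O(\delta^2+\delta\varphi).
\]
For these two estimators the limits of Theorem \ref{T2} therefore hold for all
$|\kappa|<\frac12$.
\end{theorem}
{\bf Proof.} Lemmas \ref{Lcov} and \ref{Ltame} remain valid with the same proofs.
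The restriction of $\bar Y_\varepsilon$ to $I$ has the law of $Y^\pp$, where
\[
q(x,y)=\delta K(\vartheta+\varphi x,\vartheta+\varphi y),\qquad
f(x)=-\int_0^xq(x,y)\dd y+\ell_\varepsilon'(x).
\]
Let $A=2/(1-H)$ and $\varphi\le R^{-A}$. Then $\delta\le CR^{-4}$ and
$\varphi\le R^{-2}$. By Lemma \ref{Lpos}, the pair is admissible for all large
$R$. Taylor's formula for $K$ and $\ln p$ gives
\[
\Big|\pp-\sum_{1\le l<n}\varphi^{\lambda_l}\pp_l\Big|_k\le C\varphi^{\lambda_n}
\]
for some $k=k(n)$, with polynomial pairs $\pp_l$ that do not depend on $R$ or
$\varepsilon$.

Substitute this into Lemma \ref{Ltay}, taken to a sufficiently high order, and
use Lemma \ref{Ltr} with $\eta=0$. The set of exponents $\lambda_l$ is closed
under addition. Collecting equal powers therefore gives the hypothesis of Lemma
\ref{Llim} with $s=\varphi$, and the first claim follows.

If $\ell_\varepsilon=0$, then
$|\pp-\delta J(\vartheta)\pp_*|_2\le C\delta\varphi$. The second claim follows
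from Lemma \ref{Ltay} with $n=2$ and Lemma \ref{Ltr}, on taking
$R=\lfloor\varphi^{-1/A}\rfloor$. \qed

{\bf Remark 4.1.} For a jump, $\delta=\varepsilon^2/(a-b)^4$ and
\[
J(\vartheta)=\int_0^T\dot h(\vartheta,t)^2\dd t-2(a-b)\,\dot h(\vartheta,\vartheta).
\]
So under Condition $\cal B$ the classical change-point limit law of the MLE
\cite{IH2} has total variation error $O(\varepsilon^2)$. This order is exact
unless $J(\vartheta)=0$.

\begin{thebibliography}{99}
\bibitem{BM03} Borisov, I.S. and Mironov, D.V. (2003) Convergence rate of the
distributions of normalized maximum likelihood estimators for irregular
parametric families. {\it Siberian Math. J.} 44, 411--427.
\bibitem{B77} Burnashev, M.V. (1977) Asymptotic expansions for estimates of a
signal parameter in Gaussian white noise. {\it Math. USSR-Sb.} 33, 159--184.
\bibitem{CCJN} Cattaneo, M.D., Cox, G.F., Jansson, M. and Nagasawa, K. (2025)
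Continuity of the distribution function of the argmax of a Gaussian process.
arXiv:2501.13265.
\bibitem{CDK} Chernoyarov, O.V., Dachian, S. and Kutoyants, Yu.A. (2018) On
parameter estimation for cusp-type signals. {\it Ann. Inst. Statist. Math.} 70,
39--62. Numbering as in arXiv:1509.02880.
\bibitem{D03} Dachian, S. (2003) Estimation of cusp location by Poisson
observations. {\it Stat. Inference Stoch. Process.} 6, 1--14.
\bibitem{DKKN} Dachian, S., Kordzakhia, N., Kutoyants, Yu.A. and Novikov, A.
(2018) Estimation of cusp location of stochastic processes: a survey.
{\it Stat. Inference Stoch. Process.} 21, 345--362.
\bibitem{DK03} Dachian, S. and Kutoyants, Yu.A. (2003) On cusp estimation of
ergodic diffusion process. {\it J. Statist. Plann. Inference} 117, 153--166.
\bibitem{DY} Dieker, A.B. and Yakir, B. (2014) On asymptotic constants in the
theory of extremes for Gaussian processes. {\it Bernoulli} 20, 1600--1619.
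\bibitem{GWSV} Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011) Estimation in
Gaussian noise: properties of the minimum mean-square error.
{\it IEEE Trans. Inform. Theory} 57, 2371--2385.
\bibitem{HK22} Han, Q. and Kato, K. (2019) Berry--Esseen bounds for
Chernoff-type non-standard asymptotics in isotonic regression. arXiv:1910.09662.
\bibitem{IH1} Ibragimov, I.A. and Khasminskii, R.Z. (1974) Estimation of a signal
parameter in Gaussian white noise. {\it Probl. Peredachi Inf.} 10(1), 39--59.
\bibitem{IH2} Ibragimov, I.A. and Khasminskii, R.Z. (1975) Parameter estimation
for a discontinuous signal in white Gaussian noise.
{\it Problems Inform. Transmission} 11, 203--212.
\bibitem{IH81} Ibragimov, I.A. and Khasminskii, R.Z. (1981)
{\it Statistical Estimation: Asymptotic Theory.} Springer, New York.
\bibitem{KKNH} Kordzakhia, N., Kutoyants, Yu.A., Novikov, A. and Hin, L.-Y.
(2018) On limit distributions of estimators in irregular statistical models and
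a new representation of fractional Brownian motion.
{\it Statist. Probab. Lett.} 139, 141--151.
\bibitem{L80} Levit, B.Ya. (1980) On the second order asymptotically minimax
estimates. {\it Teor. Veroyatnost. i Primenen.} 25, 561--576.
\bibitem{NKL} Novikov, A., Kordzakhia, N. and Ling, T. (2014) On moments of
Pitman estimators: the case of fractional Brownian motion.
{\it Theory Probab. Appl.} 58, 601--614.
\bibitem{O26} Ota, H. (2026) Sharp bounds for near-maximizers of Gaussian
processes. arXiv:2611.16233.
\bibitem{PR68} Prakasa Rao, B.L.S. (1968) Estimation of the location of the cusp
of a continuous density. {\it Ann. Math. Statist.} 39, 76--87.
\end{thebibliography}
\end{document}
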